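# ADMM without a Smooth Block: Optimal Complexity for Non-smooth Weakly Convex Composite Optimization

Claude

*Autonomous unpublished manuscript*

## Abstract

We analyze the alternating direction method of multipliers (ADMM) for minimizing $g(x)+h(c(x))$. Here $g$ and $h$ are weakly convex and Lipschitz on their domains, $h$ is finite, and $c$ has a bounded Lipschitz Jacobian. *Neither function has to be differentiable.* The method is the usual linearized ADMM, which contains classical ADMM, with no smoothing, damping, restart or inner loop. With a constant penalty of order $1/\epsilon$, it finds an $\epsilon$-stationary point of the Moreau envelope in $O(\epsilon^{-3})$ iterations. We prove a matching lower bound for linear-span first-order methods. For semialgebraic problems with bounded iterates, a penalty that increases to infinity by bounded increments makes every limit point a Karush-Kuhn-Tucker (KKT) point.

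For robust matrix factorization (RMF) with coercive, convex, semialgebraic regularizers, both guarantees hold for all data once a redundant norm bound is added. The inner loop of majorization-minimization can therefore be dropped. The KKT result also covers the alternating ADMM of the RMF literature, provided that the factors stay bounded and away from rank deficiency.

## 1 Introduction

We study the problem
$$\min_x\ f(x)=g(x)+h(c(x)),\tag{1}$$
in which $c$ is a smooth map, while $g$ and $h$ may both be non-smooth and non-convex. An auxiliary variable separates the two functions:
$$\min_{x,z}\ g(x)+h(z),\qquad\text{s.t. } c(x)=z.\tag{2}$$
RMF is a typical instance. There $c$ multiplies two factors, $h$ is an $\ell_1$ loss, and $g$ collects the regularizers and constraints.

Xu et al. (2016) solve RMF by majorization-minimization (MM). They linearize $c$, add a proximal term, and minimize the resulting surrogate by an inner loop of linearized ADMM. Their stationarity guarantee needs the exact minimizer of every surrogate. Competing methods apply ADMM directly to (2) (Shen, Wen, and Zhang 2014; Cabral et al. 2013). An iteration is then much cheaper, but Xu et al. point out that convergence to KKT points was unknown for the regularized models. We ask whether the inner loop is needed, either for convergence or for the best worst-case rate.

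### 1.1 Existing ADMM for Non-smooth and Non-convex Optimization

Write $J$ for the Jacobian of $c$, $|\cdot|$ for the Euclidean norm, and $\operatorname{prox}_{tg}(v)=\arg\min_x g(x)+|x-v|^2/(2t)$.

> **Algorithm 1: ADMM**
>
> **Input:** $x_0,z_0,y_0$ and penalties $\beta_k$. For $k=0,1,\dots$:
> 1. $P_k=y_k+\beta_k(c(x_k)-z_k)$.
> 2. $x_{k+1}=\operatorname{prox}_{g/\beta_k}\big(x_k-J(x_k)^TP_k/\beta_k\big)$.
> 3. $z_{k+1}=\operatorname{prox}_{h/\beta_k}\big(c(x_{k+1})+y_k/\beta_k\big)$.
> 4. $y_{k+1}=y_k+\beta_k(c(x_{k+1})-z_{k+1})$.

The algorithm is not new. For linear $c$ it is linearized ADMM (Lin, Liu, and Su 2011), closely related to the method of Chambolle and Pock (2011). Nonlinear versions were analyzed locally by Valkonen (2014) and Benning et al. (2016). If $c(x)=Ax$ with $A^TA=I$, step 2 minimizes the augmented Lagrangian exactly, and Algorithm 1 is classical ADMM. Any injective $A$ is an isometry for a suitable inner product.

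The standard non-convex theory requires the last block $h$ to have a Lipschitz gradient (Li and Pong 2015; Hong, Luo, and Razaviyayn 2016; Wang, Yin, and Zeng 2019). Smoothness bounds the dual step by the primal step, which makes the augmented Lagrangian decrease. The weakly convex analysis of Mei et al. (2026) also keeps a smooth block.

Other work changes the method, by smoothing $h$ (Yuan 2025) or by damping the dual update (Deng et al. 2025). These papers allow some constraints that we do not. Their $O(\epsilon^{-3})$ bounds use a KKT residual that tolerates $|c(x)-z|\le\epsilon$. In general this implies only $O(\sqrt\epsilon)$-stationarity in the sense of Definition 2 below.

The preprint arXiv:2612.33172 treats fixed penalties under a regularity condition at the KKT points. It also gives an example, violating that condition, in which every large fixed penalty fails.

For the measure in Definition 2 and convex $h$, the proximal subgradient method takes $O(\epsilon^{-4})$ steps (Davis and Drusvyatskiy 2019). MM with smoothing and an accelerated inner solver takes $O(\epsilon^{-3}\log(1/\epsilon))$ steps in total (Drusvyatskiy and Paquette 2019).

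**Table 1:** Guarantees when $g$ and $h$ are both non-smooth.

| Method | Single loop | Steps for $\epsilon$-stationarity |
|---|---|---|
| Proximal subgradient | $\surd$ | $O(\epsilon^{-4})$ |
| MM with an accelerated inner solver | $\times$ | $O(\epsilon^{-3}\log(1/\epsilon))$ |
| Smoothed or damped ADMM | $\surd$ | $O(\epsilon^{-3})$, weaker measure |
| Algorithm 1 (Theorem 1) | $\surd$ | $O(\epsilon^{-3})$ |
| Any linear-span method (Theorem 2) | | $\Omega(\epsilon^{-3})$ |

### 1.2 Contributions

(a) Under Assumption 1 below, Algorithm 1 attains the optimal order $\epsilon^{-3}$ among linear-span methods. No error bound or nondegeneracy condition is used.

(b) If the problem is also semialgebraic and the iterates are bounded, slowly increasing penalties make every limit point a KKT point. For penalties of order $k^a$ with $2/3<a\le1$, the whole primal sequence converges.

(c) We apply these results to coercively regularized RMF, for every data matrix and every pattern of missing entries. We also obtain (b) for the ADMM that updates the two factors in turn, when the factors stay bounded and uniformly of full rank. We give a condition on the start and the penalties that ensures this.

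## 2 ADMM without a Smooth Block

We first fix the terminology.

**Definition 1 (Weak Convexity).** A function $g$ is $\rho$-weakly convex if $g+\frac\rho2|\cdot|^2$ is convex. We write $\xi\in\partial g(x)$ if $g(\hat x)\ge g(x)+\langle\xi,\hat x-x\rangle-\frac\rho2|\hat x-x|^2$ for all $\hat x$.

**Assumption 1.** We have $f_*=\inf f>-\infty$, and there are $\rho,G>0$ such that:

1. $g$ has a nonempty closed convex domain $\mathcal C$, on which it is $\rho$-weakly convex and $G$-Lipschitz;
2. $h$ is finite, $\rho$-weakly convex and $G$-Lipschitz;
3. $c$ is $C^1$, and on $\mathcal C$ its Jacobian has operator norm at most $1$ and is $(\rho/G)$-Lipschitz.

The value $1$ is a normalization, reached by rescaling $c$ and the argument of $h$. Under Assumption 1, $f$ is $3\rho$-weakly convex.

**Definition 2 (Stationary Point).** Let $\varphi(x)=\min_{\bar x}f(\bar x)+3\rho|\bar x-x|^2$ be the Moreau envelope. A point $x$ is $\epsilon$-stationary if $|\nabla\varphi(x)|\le\epsilon$, and stationary if $\nabla\varphi(x)=0$.

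This is the measure of Davis and Drusvyatskiy (2019). The gradient $\nabla\varphi$ is $18\rho$-Lipschitz, and the minimizer $\bar x$ satisfies $\nabla\varphi(x)=6\rho(x-\bar x)\in\partial f(\bar x)$. A point is stationary exactly when all directional derivatives of $f$ are nonnegative there, which is the notion used by Xu et al.

**Definition 3 (KKT Point).** A triple $(x,z,y)$ is a KKT point if $z=c(x)$, $y\in\partial h(z)$ and $-J(x)^Ty\in\partial g(x)$. The point $x$ is then stationary.

Our main result follows. All proofs are in the Supplementary Material.

**Theorem 1 (Complexity).** There are absolute constants $C_0,C$ with the following property. Let Assumption 1 hold and let $\beta_k\equiv\beta\ge C_0\rho$. Suppose that $x_0\in\mathcal C$, $|y_0|\le G$, $|c(x_0)-z_0|\le4G/\beta$ and $f(x_0)-f_*\le\Delta$. Then for every $K\ge1$,
$$\frac1K\sum_{k=1}^K|\nabla\varphi(x_k)|^2\le C\left(\frac{\beta\Delta+G^2}{K}+\frac{\rho^2G^2}{\beta^2}\right).\tag{3}$$
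In particular, if $\epsilon\le G$ and $\beta$ is a large absolute multiple of $\rho G/\epsilon$, some iterate is $\epsilon$-stationary within $O(\rho G\Delta\epsilon^{-3}+G^2\epsilon^{-2})$ iterations.

The difficulty is that $f(x_k)$ need not decrease and the iterates may oscillate forever. Averaging them, as in the convex theory, costs a multiple of their variance. We bound this variance one time scale at a time. At each scale, the oscillation of $x_k$ is controlled by the descent in $f$ and by $1/\beta$ times the oscillation of $y_k$ at that scale. Since $y_k$ is bounded, a square-function identity of Littlewood-Paley type sums the scales with no logarithmic loss.

To state optimality, let $c(x)=Ax$. A *linear-span method* starts from zero primal and dual vectors. It creates new vectors by linear combinations, by multiplying with $A$ or $A^T$, and by applying $\operatorname{prox}_{tg}$ with $t<1/\rho$ or $\operatorname{prox}_{th}$. This class contains Algorithm 1, and MM with linearized ADMM as its inner solver.

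**Theorem 2 (Lower Bound).** Let $72\epsilon^2\le\rho\Delta\le G^2/2$. There is an instance satisfying Assumption 1, with $c(x)=Ax$, convex $h$ and $f(0)-f_*\le\Delta$, on which every linear-span method needs at least $\rho G\Delta/(432\epsilon^3)$ multiplications by $A^T$ to produce an $\epsilon$-stationary point.

The last term of (3) cannot be improved either.

**Proposition 1.** For every constant penalty $\beta\ge100\rho$, there are an instance and a start satisfying the assumptions of Theorem 1 on the problem and the start, with $c$ a linear isometry, such that $|\nabla\varphi(x_k)|\ge6\rho G/\beta$ for all $k$.

So no fixed penalty gives exact convergence on the whole class. A growing penalty does, under the following conditions.

**Theorem 3 (Convergence).** Let Assumption 1 hold with $g,h,c$ semialgebraic, and suppose that $\{x_k\}$ is bounded. Let the penalties be nondecreasing, with $\beta_0>\rho$, $\beta_k\to\infty$ and $\sup_k(\beta_{k+1}-\beta_k)<\infty$. Then every limit point of $\{(x_k,z_k,y_k)\}$ is a KKT point. If moreover $\beta_k=\Theta(k^a)$ with $2/3<a\le1$, then $\sum_k|x_{k+1}-x_k|<\infty$, so $\{x_k\}$ converges.

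**Remark 1.** Geometric growth of the penalty is too fast. The steps have length $O(G/\beta_k)$, so the total distance travelled is bounded however far away the stationary points are. Lin, Chen, and Ma (2010) found the same obstruction for convex robust PCA.

## 3 Solving Robust Matrix Factorization by ADMM

Let $M\in\mathbb R^{m\times n}$ be the data, and let $W$ be a 0-1 mask with $\#W$ ones. The general RMF model of Xu et al., with factors having $r$ columns, is
$$\min_{U\in\mathcal C_u,\,V\in\mathcal C_v}\ \|W\odot(M-UV^T)\|_1+R_u(U)+R_v(V).\tag{4}$$
We take $\mathcal C_u,\mathcal C_v$ to be closed convex semialgebraic sets containing $0$. We take $R_u,R_v$ to be finite, convex, semialgebraic, nonnegative and coercive, with value $0$ at $0$.

Choose $b$ so that $R_u$ and $R_v$ both exceed $2\|W\odot M\|_1$ on all matrices of Frobenius norm at least $b$.

**Proposition 2.** Adding the constraints $\|U\|_F,\|V\|_F\le b$ to (4) does not change its stationary points, and these constraints are inactive at all of them.

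Set $B=\sqrt2\,b$ and
$$x=(U,V),\qquad c(x)=W\odot(UV^T)/B,\qquad h(Z)=\|W\odot M-BZ\|_1,$$
where $Z$ is supported on the observed entries. Let $g$ equal $R_u+R_v$ on the feasible set, including the two norm bounds. Then $J$ has norm at most $1$ on this set and is $(1/B)$-Lipschitz. Assumption 1 holds with $G$ a common Lipschitz constant of $g$ and $h$, and with $\rho=G/B$.

**Theorem 4.** Apply Algorithm 1 to this formulation, with arbitrary $M$, $W$ and $r$, any feasible start, and $\beta_0>\rho$.

1. If $\beta_{k+1}=\min\{\beta_k+\rho,\ 2^{\lfloor\log_8(k+1)\rfloor}\beta_0\}$, then $\min_{k\le K}|\nabla\varphi(x_k)|=O(K^{-1/3})$ and every limit point is a KKT point.
2. If $\beta_k=\beta_0+\rho k^a$ with $2/3<a\le1$, then $(U_k,V_k)$ converges to a stationary point of (4).

### 3.1 Two Variants of RMF

Step 2 starts from the matrices $U_k-P_kV_k/(B\beta_k)$ and $V_k-P_k^TU_k/(B\beta_k)$.

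**Low Rank Matrix Recovery** uses $R_u=\frac{\lambda_u}2\|U\|_F^2$ and $R_v=\frac{\lambda_v}2\|V\|_F^2$. The two matrices are divided by $1+\lambda_u/\beta_k$ and $1+\lambda_v/\beta_k$, respectively.

**Non-negative Matrix Factorization** uses $U,V\ge0$, the same $R_u$, and $R_v=\lambda_v\|V\|_1$. The first matrix is divided as before, $\lambda_v/\beta_k$ is subtracted from each entry of the second, and negative entries are set to zero.

In both cases each factor is then projected onto its ball. Step 3 is entrywise shrinkage. One iteration costs $O(r(\#W+m+n))$ operations.

### 3.2 Updating the Factors in Turn

Shen, Wen, and Zhang (2014) and Cabral et al. (2013) minimize the augmented Lagrangian exactly in each factor. We consider one such sweep per multiplier update, for low rank matrix recovery with $\lambda_u,\lambda_v\ge0$ and no norm bounds. Now $c(U,V)=UV^T$ and $h(Z)=\|W\odot(M-Z)\|_1$, and step 2 becomes
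$$\begin{aligned}U_{k+1}&=(\beta_kZ_k-Y_k)V_k\,(\beta_kV_k^TV_k+\lambda_uI)^{-1},\\ V_{k+1}&=(\beta_kZ_k-Y_k)^TU_{k+1}\,(\beta_kU_{k+1}^TU_{k+1}+\lambda_vI)^{-1}.\end{aligned}\tag{5}$$

**Theorem 5.** Let the penalties be positive and nondecreasing, and tend to infinity with bounded increments. If $U_k,V_k$ are bounded and their smallest singular values are bounded away from zero, then both conclusions of Theorem 3 hold for (5), the second again for $\beta_k=\Theta(k^a)$ with $2/3<a\le1$.

The condition on $U_k,V_k$ holds automatically when all of the following are true:

- $\lambda_u,\lambda_v>0$, $Z_0=U_0V_0^T$ and $Y_0=0$;
- $f(U_0,V_0)<f(U,V)$ whenever $U$ or $V$ has rank less than $r$;
- $\beta_k=(k+k_0)^a$ with $2/3<a\le1$ and $k_0$ sufficiently large.

This answers the question of Xu et al. for (5) with slowly growing penalties and no rank collapse. It does not assume that successive differences of the iterates vanish.

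## 4 Conclusions

Under Assumption 1, ADMM needs neither a smooth block nor an inner loop, and no linear-span method has a better worst-case order in $\epsilon$. For coercively regularized RMF this gives a single-loop algorithm with guarantees for all data.

Three limitations remain. The lower bound concerns the whole class, so RMF itself may admit faster methods. We prove no rate for (5) and do not treat its rank-deficient limits. Assumption 1 also excludes non-convex constraint sets.

## References

- arXiv:2612.33172. 2026. Fixed-parameter ADMM for nonconvex nonsmooth optimization.
- Attouch, Bolte, and Svaiter. 2013. Convergence of descent methods for semi-algebraic and tame problems. *Math. Program.* 137.
- Benning, Knoll, Schönlieb, and Valkonen. 2016. Preconditioned ADMM with nonlinear operator constraint. *System Modeling and Optimization*.
- Cabral, De la Torre, Costeira, and Bernardino. 2013. Unifying nuclear norm and bilinear factorization approaches for low-rank matrix decomposition. *ICCV*.
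- Carmon, Duchi, Hinder, and Sidford. 2020. Lower bounds for finding stationary points I. *Math. Program.* 184.
- Chambolle and Pock. 2011. A first-order primal-dual algorithm for convex problems with applications to imaging. *J. Math. Imaging Vision* 40.
- Davis and Drusvyatskiy. 2019. Stochastic model-based minimization of weakly convex functions. *SIAM J. Optim.* 29.
- Deng, Jin, Hu, and Wang. 2025. Adaptive Riemannian ADMM for nonsmooth optimization: optimal complexity without smoothing. *NeurIPS*.
- Drusvyatskiy and Paquette. 2019. Efficiency of minimizing compositions of convex functions and smooth maps. *Math. Program.* 178.
- He and Yuan. 2012. On the $O(1/n)$ convergence rate of the Douglas-Rachford alternating direction method. *SIAM J. Numer. Anal.* 50.
- He and Yuan. 2015. On non-ergodic convergence rate of Douglas-Rachford alternating direction method of multipliers. *Numer. Math.* 130.
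- Hong, Luo, and Razaviyayn. 2016. Convergence analysis of alternating direction method of multipliers for a family of nonconvex problems. *SIAM J. Optim.* 26.
- Kurdyka. 1998. On gradients of functions definable in o-minimal structures. *Ann. Inst. Fourier* 48.
- Li, Milzarek, and Qiu. 2023. Convergence of random reshuffling under the Kurdyka-Łojasiewicz inequality. *SIAM J. Optim.* 33.
- Li and Pong. 2015. Global convergence of splitting methods for nonconvex composite optimization. *SIAM J. Optim.* 25.
- Lin, Chen, and Ma. 2010. The augmented Lagrange multiplier method for exact recovery of corrupted low-rank matrices. arXiv:1009.5055.
- Lin, Liu, and Su. 2011. Linearized alternating direction method with adaptive penalty for low-rank representation. *NIPS*.
- Mei, Ke, Lou, and Ahn. 2026. ADMM and linearized ADMM for weakly convex minimization. arXiv:2609.12167.
- Shen, Wen, and Zhang. 2014. Augmented Lagrangian alternating direction method for matrix separation based on low-rank factorization. *Optim. Methods Softw.* 29.
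- Sun and Hong. 2019. Distributed non-convex first-order optimization and information processing: lower complexity bounds and rate optimal algorithms. *IEEE Trans. Signal Process.* 67.
- Valkonen. 2014. A primal-dual hybrid gradient method for nonlinear operators with applications to MRI. *Inverse Problems* 30.
- Wang, Yin, and Zeng. 2019. Global convergence of ADMM in nonconvex nonsmooth optimization. *J. Sci. Comput.* 78.
- Xu, Lin, Zhao, and Zha. 2016. Relaxed majorization-minimization for non-smooth and non-convex optimization. *AAAI*. arXiv:1511.08062.
- Yuan. 2025. ADMM for nonconvex optimization under minimal continuity assumption. *ICLR*.

# Supplementary Material

## Proofs

Write $\gamma_k=1/\beta_k$, $J_k=J(x_k)$ and $r_k=c(x_k)-z_k$. Algorithm 1 gives
$$\xi_{k+1}:=\frac{x_k-x_{k+1}}{\gamma_k}-J_k^TP_k\in\partial g(x_{k+1}),\qquad y_{k+1}\in\partial h(z_{k+1}),\qquad r_{k+1}=\gamma_k(y_{k+1}-y_k).\tag{6}$$
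In particular, $|y_{k+1}|\le G$. Comparing $x_{k+1}$ with $x_k$ in step 2 gives $|x_{k+1}-x_k|\le2\gamma_k(G+|P_k|)$.

### Proof of Theorem 1

Measure $x,z$ in units of $G/\rho$ and function values in units of $G^2/\rho$. We may then assume $\rho=G=1$. In this proof $C$ denotes absolute constants, $\gamma=1/\beta$ and $\Delta'=\Delta+\gamma$. For all $k\ge0$,
$$|y_k|\le1,\qquad|r_k|\le4\gamma,\qquad|P_k|\le5,\qquad|x_{k+1}-x_k|\le12\gamma.$$
Let $F(x,r)=g(x)+h(c(x)-r)$ and $X_k=(x_k,r_k)$. The function $F$ is $4$-weakly convex, and $|F(x,r)-f(x)|\le|r|$.

**Step 1: one iteration.** This step adapts the convex inequality of Chambolle and Pock (2011) and He and Yuan (2012). For $\hat x\in\mathcal C$ define
$$D_k(\hat x)=\tfrac12|x_k-\hat x|^2-\langle r_k,c(x_k)-c(\hat x)\rangle+\tfrac12|r_k|^2+\tfrac12\gamma^2|y_k|^2.$$
Since $c$ is $1$-Lipschitz on $\mathcal C$,
$$\max\{0,\ \tfrac14|x_k-\hat x|^2-C\gamma^2\}\le D_k(\hat x)\le|x_k-\hat x|^2+C\gamma^2.\tag{7}$$
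We claim that for $k\ge1$ and $|\hat r|\le4\gamma$,
$$\gamma\big(F(X_k)-F(\hat x,\hat r)-\langle y_k,\hat r\rangle\big)\le D_{k-1}(\hat x)-D_k(\hat x)+C\gamma(|x_k-\hat x|^2+\gamma^2).\tag{8}$$

Write $c_k=c(x_k)$ and $\hat c=c(\hat x)$. Apply the subgradient inequalities from (6) at $\hat x$ and at $\hat c-\hat r$. Then use $J_{k-1}(x_k-\hat x)=c_k-\hat c+O(|x_k-\hat x|^2+\gamma^2)$. Up to the last term of (8), its left side is at most
$$\langle x_{k-1}-x_k,x_k-\hat x\rangle+\gamma\langle y_k-P_{k-1},c_k-\hat c\rangle-\gamma\langle y_k,r_k\rangle.$$
Substitute $\gamma(y_k-P_{k-1})=r_k-r_{k-1}$ and $r_k=\gamma(y_k-y_{k-1})$. The expression becomes
$$D_{k-1}(\hat x)-D_k(\hat x)-\Big(\tfrac12|x_k-x_{k-1}|^2+\langle r_{k-1},c_k-c_{k-1}\rangle+\tfrac12|r_{k-1}|^2\Big).$$
The bracket is nonnegative, which proves (8).

**Step 2: moving averages.** Fix a real $t\ge1$. For a sequence $\zeta$, define $E\zeta$ by
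$$(E\zeta)_0=\zeta_0,\qquad t\big((E\zeta)_k-(E\zeta)_{k-1}\big)=\zeta_k-(E\zeta)_k.\tag{9}$$
Then $(E\zeta)_k=\sum_{j=0}^k\pi_{kj}\zeta_j$ for probability weights $\pi_{kj}$. Induction gives
$$\zeta_k-(E\zeta)_k=t\sum_{j=1}^k\pi_{kj}(\zeta_j-\zeta_{j-1}).\tag{10}$$
Put $\omega_k=\pi_{k0}=(t/(t+1))^k$. We have $\sum_{k\ge1}\omega_k=t$, and summing (9) gives $\sum_{k\ge1}(E\omega)_k\le2t$. Write $\|\zeta\|^2=\sum_{k=1}^K|\zeta_k|^2$.

For any $\zeta$ independent of $t$, the sequences $u=\zeta-E\zeta$ and $v=Eu$ satisfy
$$2\|v\|^2\ \le\ t\frac{d}{dt}\|u\|^2\ \le\ 2\|v\|^2+t|v_K|^2+\frac{\|u\|^2}t.\tag{11}$$
To see this, differentiate (9) in $t$. The sequence $t\,du/dt$ starts at $0$ and satisfies the recursion defining $Eu$, so it equals $v$. Since $u_k=v_k+t(v_k-v_{k-1})$,
$$t\frac d{dt}\|u\|^2=2\sum_{k=1}^K\langle u_k,v_k\rangle=2\|v\|^2+t|v_K|^2+\frac{\|u-v\|^2}t.$$
This identity also shows that $\sum_k\langle u_k-v_k,v_k\rangle\ge0$. Hence $\|u-v\|\le\|u\|$, and (11) follows.

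From now on, let
$$a=Ex,\qquad b=E^2x,\qquad u=x-a,\qquad v=a-b,\qquad\nu=Ey-E^2y.$$
Apply the left inequality of (11) to $y$ and use $|y_k|\le1$. This gives
$$\int_1^\infty\|\nu\|^2\,\frac{dt}t\le2K.\tag{12}$$
By (6) and (10),
$$Er=\omega\,r_0+\frac\gamma t(y-Ey),\qquad E^2r=(E\omega)\,r_0+\frac\gamma t\,\nu.\tag{13}$$
The variance $\sigma_k=\sum_j\pi_{kj}|x_j-a_k|^2$ obeys $\sigma_k=\frac t{t+1}\sigma_{k-1}+|u_k|^2/t$ with $\sigma_0=0$. Therefore
$$\sum_{k=1}^K\sigma_k\le2\|u\|^2.\tag{14}$$

Average (8) with the weights $\pi_{kj}$, $j\ge1$. For $j=0$, use $F(X_0)-F(\hat x,\hat r)-\langle y_0,\hat r\rangle\le C\Delta'$. Weak convexity gives $F((EX)_k)\le\sum_j\pi_{kj}F(X_j)+C(\sigma_k+\gamma^2)$. With (9) and (10), we obtain
$$\begin{aligned}\gamma\big(F((EX)_k)-F(\hat x,\hat r)-\langle(Ey)_k,\hat r\rangle\big)\le{}&(ED)_{k-1}(\hat x)-(ED)_k(\hat x)\\&+C\gamma\big(\sigma_k+|a_k-\hat x|^2+\gamma^2+\omega_k\Delta'\big).\end{aligned}\tag{15}$$

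**Step 3: oscillation at one scale.** Define
$$\mathcal E_k=(ED)_k(b_k)+\gamma t\big(F((E^2X)_k)-f_*\big).$$
We bound its increment using three inequalities. The first is (15) with $(\hat x,\hat r)=(E^2X)_k$.

For the second, note that $(E^2X)_k=\big(t(E^2X)_{k-1}+(EX)_k\big)/(t+1)$. Weak convexity gives
$$t\big(F((E^2X)_k)-F((E^2X)_{k-1})\big)\le F((EX)_k)-F((E^2X)_k)+C(|v_k|^2+\gamma^2).$$

For the third, note that $(ED)_{k-1}(\hat x)$ equals $\frac12|a_{k-1}-\hat x|^2+\langle(Er)_{k-1},c(\hat x)\rangle$ plus terms independent of $\hat x$. Also $b_k-b_{k-1}=v_k/t$ and $v_{k-1}=v_k-(u_k-v_k)/t$. Thus
$$\begin{aligned}t\big((ED)_{k-1}(b_k)-(ED)_{k-1}(b_{k-1})\big)&\le-|v_k|^2+\frac{\langle u_k,v_k\rangle-\frac12|v_k|^2}t+|(Er)_{k-1}|\,|v_k|\\&\le-\tfrac34|v_k|^2+\frac{|u_k|^2}{2t}+|(Er)_{k-1}|^2.\end{aligned}$$

When the three are combined, the differences $F((EX)_k)-F((E^2X)_k)$ cancel:
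$$\begin{aligned}t(\mathcal E_k-\mathcal E_{k-1})\le{}&-\tfrac34|v_k|^2+\frac{|u_k|^2}{2t}+|(Er)_{k-1}|^2+\gamma t\langle(Ey)_k,(E^2r)_k\rangle\\&+C\gamma t\big(\sigma_k+|v_k|^2+\gamma^2+\omega_k\Delta'\big).\end{aligned}\tag{16}$$
Choose an absolute $\kappa_0\le1/2$ such that $C\kappa_0\le1/4$ in (16). Put $t_0=\kappa_0/\gamma$ and $C_0=1/\kappa_0$, so that $t_0\ge1$. Assume $t\le t_0$ from now on.

We sum (16) over $1\le k\le K$. By (13),
$$\sum_k|(Er)_{k-1}|^2\le C\gamma^2\Big(t+\frac K{t^2}\Big),\qquad\gamma t\sum_k\langle(Ey)_k,(E^2r)_k\rangle\le8\gamma^2t^2+\gamma^2\sum_k\langle(Ey)_k,\nu_k\rangle.$$
Since $\nu_k=t((E^2y)_k-(E^2y)_{k-1})$,
$$\langle(Ey)_k,\nu_k\rangle=\Big(1+\frac1{2t}\Big)|\nu_k|^2+\frac t2\big(|(E^2y)_k|^2-|(E^2y)_{k-1}|^2\big).$$
The sum of these terms is at most $\frac32\|\nu\|^2+t/2$. By (7), $\mathcal E_0\le C\gamma t\Delta'$ and $\mathcal E_K\ge\frac14|v_K|^2-C\gamma^2t$. Using (14) and $\gamma\le\Delta'$, we arrive at
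$$\|v\|^2+t|v_K|^2\le C\Big[\gamma t^2\Delta'+\Big(\gamma t+\frac1{t^2}\Big)\gamma^2K+\gamma^2\|\nu\|^2+\Big(\gamma t+\frac1t\Big)\|u\|^2\Big].\tag{17}$$

**Step 4: summing the scales.** By (11), the right side of (17), with a larger $C$, also bounds $t\frac d{dt}\|u\|^2$. At $t=1$, (10) gives $\|u\|^2\le144\gamma^2K$. Moreover, $\int_1^{t_0}(\gamma+t^{-2})\,dt\le2$. Gronwall's inequality and (12) now show that
$$\|u\|^2\le C\big(\Delta'/\gamma+\gamma^2K\big)\qquad\text{at }t=t_0.\tag{18}$$

**Step 5: stationarity.** Take $t=t_0$ and $\hat r=0$ in (15). By (9) and $D_k\ge0$, we have $(ED)_{k-1}-(ED)_k\le(ED)_k/t_0$. By (13), $|(Er)_k|\le C(\gamma\omega_k+\gamma^2)$. Using (7), we find an absolute $C_1\ge1$ such that
$$f(a_k)-f(\hat x)\le C_1\big(\eta_k+|a_k-\hat x|^2\big)\quad\text{for all }\hat x\in\mathcal C,\qquad\eta_k:=\sigma_k+\gamma^2+\omega_k\Delta'.$$
Let $\bar a$ attain $\varphi(a_k)$, so that $f(\bar a)\le f(a_k)-3|\bar a-a_k|^2$. Choose $\hat x=a_k+(\bar a-a_k)/C_1$. Since $f$ is $3$-weakly convex,
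$$f(a_k)-f(\hat x)\ge\frac3{2C_1}|\bar a-a_k|^2.$$
The last two displays give $|\bar a-a_k|^2\le2C_1^2\eta_k$. As $\nabla\varphi$ is Lipschitz, $|\nabla\varphi(x_k)|^2\le C(\eta_k+|u_k|^2)$. Summing and applying (14) and (18) yields
$$\sum_{k=1}^K|\nabla\varphi(x_k)|^2\le C\big(\Delta'/\gamma+\gamma^2K\big).$$
Restoring the units gives (3). $\square$

### Proof of Theorem 2

The construction uses the chain idea of Carmon et al. (2020) and the slow consensus paths of Sun and Hong (2019). Set
$$\ell=\Big\lfloor\frac G{12\epsilon}\Big\rfloor,\qquad q=\Big\lfloor\frac{\rho\Delta}{12\epsilon^2}\Big\rfloor,\qquad\alpha=\frac{2\epsilon}\rho\sqrt{\frac3\ell}.$$
The variable consists of $q$ stages. Stage $j$ has coordinates $x_{j,1},\dots,x_{j,3\ell}\in[0,\alpha]$, and we call its three thirds the head, middle and tail. With the convention $x_{0,i}=\alpha$, define on this box
$$g(x)=-\rho\sum_{j=1}^q\sum_{i=1}^\ell x_{j-1,2\ell+i}\,x_{j,i}.$$
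Let $(Ax)_{j,i}=(x_{j,i+1}-x_{j,i})/2$ for $i<3\ell$, and let $h(z)=G|z|$.

The products in $g$ involve disjoint pairs, so $g$ is $\rho$-weakly convex. Also $\|A\|\le1$ and $f(0)-f_*=\rho\alpha^2\ell q\le\Delta$. On the box, $|\nabla g|^2\le2\rho^2\alpha^2\ell q\le G^2$. Thus Assumption 1 holds.

We claim that at every feasible $x\ne\alpha\mathbf 1$, all elements of $\partial f(x)$ have norm at least $2\epsilon$. Note that $g$ is nonincreasing in every coordinate.

- If $Ax\ne0$, take the feasible direction $d_{j,i}=\max_lx_{j,l}-x_{j,i}\ge0$. Then $Ad=-Ax$, and Cauchy-Schwarz gives $|d|\le6\ell|Ax|$. Hence $f'(x;d)\le-G|Ax|\le-2\epsilon|d|$.
- If $Ax=0$, each stage is constant. Let $d$ be the indicator of the first stage whose value is below $\alpha$. Then $f'(x;d)\le-\rho\alpha\ell=-2\epsilon|d|$.

Now suppose that the last stage of $x$ is zero, and let $\bar x$ attain $\varphi(x)$. If $\bar x\ne\alpha\mathbf1$, the claim gives $|\nabla\varphi(x)|\ge2\epsilon$. Otherwise $|\nabla\varphi(x)|\ge6\rho\alpha\sqrt{3\ell}>2\epsilon$. So the method must reach the last stage.

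Order the coordinates lexicographically and track the largest index that has been nonzero in a primal vector. The map $\operatorname{prox}_{th}$ only rescales its argument, and each multiplication by $A^T$ advances the index by at most one. The map $\operatorname{prox}_{tg}$ can activate the first head. Elsewhere it acts separately on coupled pairs and uncoupled coordinates, and it fixes zero in each. It therefore cannot advance the index into or across a middle third.

Reaching the last stage thus takes at least
$$\ell(q-1)\ge\frac G{24\epsilon}\cdot\frac{\rho\Delta}{18\epsilon^2}$$
multiplications by $A^T$. $\square$

### Proof of Proposition 1

Identify $\mathbb R^2$ with $\mathbb C$ and put $s=\sqrt{\rho/\beta}\le1/10$. Let $g(x)=-\rho|x|^2/2$ on the disc $|x|\le sG/\rho$. Let $c(x)=(sx,\sqrt{1-s^2}\,x)$ and $h(z_1,z_2)=G|z_1|$. Choose $\zeta$ with $|\zeta|=1$ and $|\zeta-1|^2=s^2/(1-s^2)$, and set
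$$x_k=\frac{G(1-\zeta^{-1})}{\beta s}\zeta^k,\qquad z_k=(0,\sqrt{1-s^2}\,x_k),\qquad y_k=(G\zeta^k,0).$$
Then $|x_k|=G/(\beta\sqrt{1-s^2})$, so $x_k$ is interior to the disc. Steps 3 and 4 hold by substitution. Step 2 reduces to $(1-s^2)(x_{k+1}-x_k)=-sG\zeta^k/\beta$, which holds by the choice of $\zeta$.

Finally, $f(x)=sG|x|-\rho|x|^2/2$ and $6\rho|x_k|\le sG$. Thus $0$ attains $\varphi(x_k)$, and $|\nabla\varphi(x_k)|=6\rho|x_k|\ge6\rho G/\beta$. $\square$

### Proof of Theorem 3

Here $k$ is large, constants may depend on the problem and the penalties, and $\delta\zeta_k=\zeta_k-\zeta_{k-1}$. The conditions on $\beta_k$ give $\sum_k\gamma_k=\infty$ and $\gamma_{k-1}-\gamma_k=O(\gamma_k^2)$. Define
$$d_k=\beta_k(x_{k+1}-x_k),\qquad w_k=\beta_k(z_{k+1}-z_k),\qquad e_k=y_{k+1}-y_k,\qquad s_k=e_k+w_k,$$
$$m_k=\beta_k(c(x_{k+1})-c(x_k)),\qquad\tilde y_k=P_k+m_k=y_{k+1}+w_k,\qquad N_k=|d_k|^2+|w_k|^2+|e_k|^2.$$

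**Step 1: properties of the $x$-update.** We will use the following facts.

- (H1) The sequence $d_k$ is bounded, and the $x$-update lowers the augmented Lagrangian by at least $\kappa\gamma_k|d_k|^2$, for some $\kappa\in(0,1/4]$.
- (H2) There are $Q_k\in[0,|d_k|^2]$ with $\langle\delta\tilde y_k,m_k\rangle+\frac12\delta Q_k\le C\gamma_k(N_k+N_{k-1})$.
- (H3) $\operatorname{dist}(-J_{k+1}^Ty_{k+1},\partial g(x_{k+1}))\le C\sqrt{N_k}$.

Since $P_k$ is bounded, so is $d_k$, and hence so are all the sequences above. The $x$-update changes the augmented Lagrangian by
$$g(x_{k+1})-g(x_k)+\gamma_k\langle P_k,m_k\rangle+\tfrac12\gamma_k|m_k|^2.$$
We have $m_k=J_kd_k+O(\gamma_k|d_k|^2)$ and $|m_k|\le|d_k|$. By (6), the change is at most $-\gamma_k(\frac12-C\gamma_k)|d_k|^2$, which proves (H1).

Let $H_k=I-J_k^TJ_k\succeq0$ and $Q_k=\langle d_k,H_kd_k\rangle$. Then
$$\xi_{k+1}=-H_kd_k-J_k^T\tilde y_k+O(\gamma_k|d_k|^2),\tag{19}$$
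which gives (H3). For (H2), insert (19) into $\langle\xi_{k+1}-\xi_k,d_k\rangle\ge-\rho\gamma_k|d_k|^2$. Then use $J_k-J_{k-1}=O(\gamma_k|d_{k-1}|)$ and $2\langle H_k\delta d_k,d_k\rangle\ge Q_k-\langle d_{k-1},H_kd_{k-1}\rangle$.

**Step 2: a Lyapunov function.** We have $\delta\tilde y_k=e_k+\delta w_k$ and $m_k=w_k+\delta e_k+O(\gamma_k|e_{k-1}|)$. Furthermore,
$$\langle e_k+\delta w_k,\,w_k+\delta e_k\rangle=\langle e_k,w_k\rangle+\tfrac12\delta(|e_k|^2+|w_k|^2)+\tfrac12|\delta s_k|^2.$$
Weak convexity of $h$ gives $\langle e_k,w_k\rangle\ge-\rho\gamma_k|w_k|^2$. Put $S_k=Q_k+|e_k|^2+|w_k|^2\le N_k$. Then (H2) implies
$$S_k-S_{k-1}+|\delta s_k|^2\le C_2\gamma_k(N_k+N_{k-1}).\tag{20}$$
This is a perturbed form of the residual monotonicity of He and Yuan (2015).

Let $\mathcal L_k=g(x_k)+h(z_k)+\langle y_k,r_k\rangle+\frac{\beta_k}2|r_k|^2$. The $z$-update lowers it by at least $\frac14\gamma_k|w_k|^2$. The updates of $y$ and $\beta$ raise it by $\gamma_k(1+O(\gamma_k))|e_k|^2$. With (H1),
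$$\mathcal L_{k+1}-\mathcal L_k\le-\kappa\gamma_kN_k+3\gamma_k|e_k|^2.$$
A smooth block is normally used to control the last term. We use summation by parts:
$$|e_k|^2\le\langle e_k,s_k\rangle+C\gamma_k=\langle y_{k+1},s_k\rangle-\langle y_k,s_{k-1}\rangle-\langle y_k,\delta s_k\rangle+C\gamma_k.$$
Fix $0<\mu\le\kappa/(8C_2)$. Since $y_k$ is bounded, $3\gamma_k|\langle y_k,\delta s_k\rangle|\le\mu|\delta s_k|^2+C_\mu\gamma_k^2$. Define
$$\Lambda_k=\mathcal L_k-3\gamma_{k-1}\langle y_k,s_{k-1}\rangle+\mu S_{k-1}+\tfrac\kappa4\gamma_{k-1}N_{k-1}.$$
Combining these estimates with $\mu$ times (20) gives
$$\Lambda_{k+1}\le\Lambda_k-\tfrac\kappa8\gamma_kN_{k-1}+C_\mu\gamma_k^2,\qquad\Lambda_k=f(x_k)+\mu S_{k-1}+O(\gamma_k).\tag{21}$$

Next, (H3), $y_k\in\partial h(z_k)$ and $|r_k|\le C\gamma_k\sqrt{N_{k-1}}$ imply that for all $\hat x$,
$$f(\hat x)\ge f(x_k)-C\sqrt{N_{k-1}}\,(|\hat x-x_k|+\gamma_k)-\tfrac32\rho|\hat x-x_k|^2.$$
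Let $\hat x$ attain $\varphi(x_k)$, and use $\varphi\le f$. We obtain
$$|\nabla\varphi(x_k)|\le C\big(\sqrt{N_{k-1}}+\gamma_k\big),\qquad|\Lambda_k-\varphi(x_k)|\le C(N_{k-1}+\gamma_k).\tag{22}$$

**Step 3: limit points.** The $C^1$ semialgebraic function $\varphi$ has finitely many critical values. Suppose that the bounded sequence $\Lambda_k$ does not converge. Choose a nondegenerate compact interval $I$, free of critical values, strictly between its lower and upper limits.

By (22) and compactness, $N_{k-1}$ is bounded away from zero for large $k$ with $\Lambda_k\in I$. By (21), $\Lambda_k$ then decreases at all sufficiently late such indices. Its upward jumps tend to zero, so it cannot cross $I$ upward infinitely often. This contradiction shows that $\Lambda_k\to\Lambda_\infty$.

Fix $\tau>0$. Consider windows of indices ending at $k$ over which $\sum\gamma_i\in[\tau,2\tau]$. By (21), $\sum\gamma_i(N_i+N_{i-1})\to0$ over these windows. Hence each window contains an index $i$ with $N_{i-1}=o(1)$.

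Summing (20) from that index gives $S_k\to0$. From (22) and the boundedness of $d_k$ we get $\limsup_k|\nabla\varphi(x_k)|\le C\tau$. As $\tau$ is arbitrary,
$$S_k\to0,\qquad\nabla\varphi(x_k)\to0.\tag{23}$$
Since $|H_kd_k|^2\le Q_k$, (19) gives $\xi_{k+1}+J_{k+1}^Ty_{k+1}\to0$. Also $r_k\to0$. Passing to the limit in the subgradient inequalities shows that every limit point is a KKT point.

**Step 4: finite length.** We follow the argument of Attouch, Bolte, and Svaiter (2013), with error terms handled as in Li, Milzarek, and Qiu (2023).

The Łojasiewicz inequality for $C^1$ semialgebraic functions (see Kurdyka 1998) provides $\theta<1$ such that $|\varphi(x)-\Lambda_\infty|^\theta\le C|\nabla\varphi(x)|$ on a given bounded set, whenever $\varphi(x)$ is close to $\Lambda_\infty$. The exponent may be increased. Because $a>2/3$, we may assume $\theta\ge1/2$ and $a+\theta(2a-1)>1$.

Let $\Xi_k=\Lambda_k-\Lambda_\infty+(C_\mu+1)\sum_{j\ge k}\gamma_j^2$. By (21), it decreases strictly to $0$. Put $\chi_k=k^{-\theta(2a-1)}$. Then
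$$\Xi_k^\theta\le C\big(\sqrt{N_{k-1}}+\chi_k\big).$$
This follows from (22) when $N_{k-1}$ is small, and from boundedness otherwise. Concavity and (21) give
$$C\big(\Xi_k^{1-\theta}-\Xi_{k+1}^{1-\theta}\big)\ge\frac{\gamma_kN_{k-1}}{\sqrt{N_{k-1}}+\chi_k}\ge\gamma_k\big(\sqrt{N_{k-1}}-\chi_k\big).$$
Since $\sum_k\gamma_k\chi_k<\infty$, we conclude that $\sum_k\gamma_k|d_k|<\infty$. $\square$

### Proof of Proposition 2

Suppose that $\|U\|_F\ge b$ or $\|V\|_F\ge b$. The direction $-(U,V)$ is feasible, with or without the added constraints. By convexity of the loss and the regularizers, the directional derivative along it is at most
$$2\|W\odot M\|_1-R_u(U)-R_v(V)<0.$$
Such a point is stationary for neither problem. Near any other point the two problems coincide. $\square$

### Proof of Theorem 4

The domain is compact, so the statements about limits follow from Theorem 3 and Proposition 2.

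For the rate, the first schedule is constant and equal to $2^j\beta_0$ on $2\cdot8^j\le k<8^{j+1}$, for all large $j$. By (6), the iterate at the start of this range satisfies the hypotheses of Theorem 1, with $\Delta=\max_{\mathcal C}f-f_*$. Hence (3) yields an iterate in this range with $|\nabla\varphi(x_k)|^2=O(4^{-j})$. Take the largest $j$ with $8^{j+1}\le K$. $\square$

### Proof of Theorem 5

Here $g$ and $h$ are convex, $h$ is $G$-Lipschitz, and $J$ is globally Lipschitz. Define $\varphi$ with $\rho$ equal to $G$ times the Lipschitz constant of $J$. Once (H1)-(H3) are checked, the proofs of (20)-(23) and of finite length apply unchanged.

Write $d_k=(d^U,d^V)$, so that $m_k=d^UV_k^T+U_{k+1}(d^V)^T$. The updates (5) are equivalent to
$$\lambda_uU_{k+1}+(P_k+d^UV_k^T)V_k=0,\qquad\lambda_vV_{k+1}+\tilde y_k^TU_{k+1}=0.\tag{24}$$
Since $P_k$ is bounded and the factors are uniformly of full rank, $d_k$ is bounded. The two minimizations lower the augmented Lagrangian by at least
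$$\tfrac12\gamma_k\big(\|d^UV_k^T\|_F^2+\|U_{k+1}(d^V)^T\|_F^2\big),$$
which proves (H1). Both $\tilde y_k$ and $P_k+d^UV_k^T$ are within $C\sqrt{N_k}$ of $y_{k+1}$, so (24) gives (H3).

Let $\Pi_k$ project onto the orthogonal complement of the range of $U_{k+1}$. By (24),
$$U_{k+1}^T\tilde y_k=-\lambda_vV_{k+1}^T,\qquad\Pi_k\tilde y_kV_k=0.\tag{25}$$
Subtract the same identities at $k-1$. It follows that $U_{k+1}^T\delta\tilde y_k$ and $\Pi_k\delta\tilde y_kV_k$ are $O(\gamma_k(|d_k|+|d_{k-1}|))$. We can write $m_k=\Pi_kd^UV_k^T+U_{k+1}T_k$ with $T_k=O(|d_k|)$. This gives (H2) with $Q_k=0$.

Let $(U,V,Z,Y)$ be a limit point. Then $Z=UV^T$ and $Y\in\partial h(Z)$. By (23) and (25), $Y^TU+\lambda_vV=0$, and the columns of $YV$ lie in the range of $U$.

The point $(U,V)$ is stationary by (23). Differentiating $f(UT,VT^{-T})$ at $T=I$ therefore gives $\lambda_uU^TU=\lambda_vV^TV$. Thus $U^T(YV+\lambda_uU)=0$, and so $YV+\lambda_uU=0$. These are the KKT conditions.

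It remains to prove the sufficient condition. By coercivity, there is $\eta>0$ such that $\mathcal K=\{f\le f(x_0)+\eta\}$ is compact and contains only factors of full rank. Suppose that $x_0,\dots,x_k\in\mathcal K$. For large $k_0$, the next iterate lies within $O(\gamma_0)$ of $\mathcal K$, and (21) holds from index $1$ through $k$ with constants independent of $k$ and $k_0$. Hence
$$f(x_{k+1})\le f(x_0)+C\mu+C\gamma_0+C_\mu\sum_j\gamma_j^2.$$
Choose $\mu$ small and then $k_0$ large, so that the right side is at most $f(x_0)+\eta$. By induction, all iterates remain in $\mathcal K$. $\square$
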